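# Generic transfer of discrete certificates to exact stationary fits in tame differential-equation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A residual-tube certificate for a discretized ODE calibration bounds a first-order imbalance for modified responses. It leaves open whether the continuous problem with the original responses has a stationary fit nearby. Theorem 6.1 supplies such a fit for arctangent losses with fixed scale and weights. The model must be tame, with a compact convex parameter set; analytic ODE models on boxes qualify. For all responses outside a closed null set, the fitted observations, scores and criterion value of every certificate differ from those of an exact stationary point by at most a constant times the certificate budget. The constant depends on the model and the responses, but not on the solver. No identifiability, rank or second-order condition is assumed. The one exception is the ordinary arctangent loss at finitely many positive penalty coefficients, where fitted observations obey a square-root bound. Under uniform solver errors, the fitted observations of minimizers transfer at the same order. For responses with bounded conditional densities, the scores of global minimizers also satisfy a linear mean bound on every mesh. Examples show that both exponents are sharp, that the null set is needed, and that infinite differentiability cannot replace tameness.

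**Keywords.** ODE calibration, Certificate transfer, Error bound, Nonidentifiability, O-minimal structure, Arctangent loss.

**2010 Mathematics Subject Classification.** 65L09, 65K10, 49J52, 90C31, 14P15.

## 1. INTRODUCTION

Parameters of a differential equation are fitted through a numerical integrator, and fitting stops at a finite tolerance. The output is an approximately stationary point of an approximate criterion. The object of interest is an exactly stationary fit of the continuous model to the measured responses. Relating the two is difficult when the loss has a cusp and some parameter combinations barely affect the observations.

Daci et al. [6, Theorem 8.1] showed that a discrete certificate with imbalance $\widehat R_h$ and tube radii $\tau_i$ gives the continuous-map stationarity bound

$$R^{q,\lambda}_{\tau+e_h,0}(\theta)\le \widehat R_h+\sum_i a_i\,(E_{i,h}/c+Q_iL_qe_{i,h}). \tag{1.1}$$

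Here $e_{i,h}$ and $E_{i,h}$ bound the observation and sensitivity errors, $Q_i$ bounds a Jacobian row, and $a_i,c,L_q$ are constants of the criterion. The left side refers to responses moved by up to $\tau_i+e_{i,h}$. That theorem expressly excludes optimizers, optimization sequences, parameter errors and stationarity without tube enlargement.

The main result here is Theorem 6.1. Let $g$ be the continuous observation map of a tame model on a compact convex set. For almost every response vector $y$, the same discrete certificate yields a parameter $\theta^*$ such that

$$\underbrace{R^{q,\lambda}_{0,0}(\theta^*)=0}_{\text{exact stationarity, original data}},\qquad 
\underbrace{\|g(\theta)-g(\theta^*)\|_\infty}_{\text{error in fitted observations}}\le C(y)\,\underbrace{\max\Big\{\widehat R_h+\sum_i\frac{a_iE_{i,h}}c,\ \max_i(\tau_i+e_{i,h})\Big\}}_{\varepsilon_h:\ \text{certificate budget}} . \tag{1.2}$$

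This holds for every penalty coefficient $\lambda\ge0$ when the loss exponent satisfies $q>1$. For $q=1$ it holds for $\lambda=0$ and all but finitely many $\lambda>0$. The Jacobian may lose rank and stationary points need not be isolated. In particular, Eq. (1.2) remains valid in models whose parameter error decays like an arbitrarily small power of $\varepsilon_h$.

**Terminology.** A *score* is an admissible vector of weighted loss slopes. A *fit* is the vector $g(\theta)$, as distinct from the parameter $\theta$. *Tame* refers to the o-minimal assumptions of Definition 2.1. *Generic* means outside a closed set of lower dimension. All results below are mathematical deductions; no numerical evidence is used.

Linear error bounds for optimality systems are usually obtained from second-order or noncriticality conditions [13]. Such conditions hold generically if the criterion also receives a generic linear term in the parameter [11]. That term changes the estimator and removes the degeneracies considered here. In analytic problems the Łojasiewicz inequality gives a Hölder bound with a model-dependent exponent [1]. Recent work treats Hölder stability under uniqueness [4] and least-squares stability through curvature along null directions of the Jacobian [16]. Table 1 compares the closest statements.

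TABLE 1. Comparison with the closest results.

| Result | Assumptions and conclusion | Relation to the present result |
|---|---|---|
| Theorem 8.1 in [6]; Theorem 5.3 in [15] | Map and Jacobian errors control the residual of a relaxed optimality system | No exact stationary point is located. |
| Proposition 8.3 in [6] | Quadratic growth and a value comparison give a parameter error of order $\sqrt{e_h}$ | Gives $O(h^2)$ for RK4. In the linear case, Corollary 6.2 gives $O(h^4)$ for generic fits without growth. |
| Graphical convergence [7] | Uniformly $\delta$-close weakly convex functions have $O(\sqrt\delta)$-close subdifferential graphs | Gives near-stationarity at a square-root rate. |
| Generic regularity [11] | Semialgebraic composite problems are nondegenerate for generic data and a generic linear term | Only the responses vary here, and degeneracy may persist. |
| Tame envelope formulas [3, 14] | Exact solutions give generalized derivatives of the value function | Theorem 4.1 is an error estimate for inexact stationary points. |
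| Theorem 6.1 here | Tame model, compact convex set, generic responses, stated penalty exception | Exact stationary fit within $O(\varepsilon_h)$. |

The new ingredient is Theorem 4.1. It shows that approximately stationary points with close criterion values have close scores after integration over one response. The estimate is linear in every tolerance, and its constant is uniform over definable families of models.

Several supporting ideas are established. Treating the residual as a separate variable follows [15] and the backward-data interpretation in [6]. Differentiation along definable selections and finiteness of critical values follow [2, 14]. Linear bounds for near-critical values go back to Yomdin's quantitative Sard theory [17]. The dimension count in Section 5 is the classical isotropy argument [12, Chapter VIII], and generic finiteness of critical fits is familiar from distance problems [8].

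Sections 2–5 develop the witness calculus and the supporting estimates. Section 6 states and proves the transfer results. Section 7 establishes their sharpness.

## 2. OBSERVATION MAPS AND WITNESSES

A discrete certificate contains errors from optimization, integration and the tube. This section collects them into two defects of the continuous problem, one in the responses and one in the balance of slopes. The later arguments then make no reference to the integrator.

Fix weights $a_1,\dots,a_N>0$, a scale $c>0$, an exponent $q\ge1$ and $\lambda\ge0$. None of these depends on the responses. The losses of [6], here for every real $q\ge1$, are given for $u\ge0$ by

$$G(u)=1-\frac2\pi\arctan\frac uc,\qquad \ell(u)=\frac{\pi}{2q}\{1-G(u)^q\},\qquad w(u)=\ell'(u)=\frac{cG(u)^{q-1}}{c^2+u^2}.$$

The ordinary arctangent loss has $q=1$. Differentiation gives

$$w'(u)=-\frac{2c}{(c^2+u^2)^2}\Big[uG(u)^{q-1}+\frac{(q-1)c}{\pi}G(u)^{q-2}\Big]. \tag{2.1}$$

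Thus $w'<0$ on $(0,\infty)$, and $w'(0)<0$ exactly when $q>1$. The function $w$ maps $[0,\infty)$ bijectively onto $(0,1/c]$. Put

$$\Xi(z)=\{\operatorname{sgn}(z)w(|z|)\}\quad(z\ne0),\qquad \Xi(0)=[-1/c,1/c].$$

This map has a closed graph. A score determines its residual up to two choices:

$$\alpha_i\in a_i\Xi(z_i)\quad\Longrightarrow\quad z_i=0\ \text{ or }\ z_i=\operatorname{sgn}(\alpha_i)\,w^{-1}(|\alpha_i|/a_i). \tag{2.2}$$

Let $\Theta\subset\mathbb R^p$ be the parameter set, $g$ the continuous observation map with Jacobian $J$, and $P$ a penalty. The criterion is

$$F(\theta)=\sum_{i=1}^N a_i\ell(|y_i-g_i(\theta)|)+\lambda P(\theta).$$

Write $N_\Theta$ for the convex normal cone. Norms without a subscript are Euclidean. A point $\theta\in\Theta$ is *stationary with score $\alpha$* if

$$\alpha_i\in a_i\Xi(y_i-g_i(\theta))\quad(1\le i\le N),\qquad 0\in-J(\theta)^\top\alpha+\lambda\nabla P(\theta)+N_\Theta(\theta).$$

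This is the condition $R^{q,\lambda}_{0,0}(\theta)=0$ of [6]. The stationary set is denoted by $S(y)$. For $C^1$ data it contains every local minimizer, by the chain and Fermat rules [5].

**Definition 2.1 (Tame and analytic models).** The model is *tame* if the following hold.

1. The set $\Theta$ is nonempty, compact and convex, and $g,P$ are $C^1$ near $\Theta$.
2. The set $\Theta$ and the restrictions of $g,J,P,\nabla P$ to it are definable in one o-minimal structure containing $\mathbb R_{\mathrm{an},\exp}$.

The model is *analytic* if the first condition holds, $\Theta$ is semialgebraic, and $g,P$ are real analytic near $\Theta$.

The structure $\mathbb R_{\mathrm{an},\exp}$ is generated by restricted analytic functions and the exponential. It is o-minimal [10] and defines the loss. Analytic models are therefore tame.

Suppose an ODE has an analytic vector field, initial state and observation functionals, and its solutions exist over the observation horizon for every $\theta\in\Theta$. Then $g$ is analytic near $\Theta$. With a fixed standardization, this covers the logistic, oscillator, STAT5, SIR and share-relaxation models of [6].

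Tameness is assumed throughout Sections 2–6. The following facts are used; see [9, 10] for the first three and [1, Theorem 6.4] for the last.

- **(O1)** First-order formulas preserve definability. A definable family of nonempty sets has a definable selection. An infinite definable subset of $\mathbb R$ contains an interval.
- **(O2)** Apart from finitely many points, the domain of a definable function of one variable splits into finitely many open intervals on which the function is $C^1$ and monotone. In a definable family, the number of intervals is uniformly bounded. In particular, one-sided limits exist in $[-\infty,\infty]$.
- **(O3)** A definable set is a finite union of $C^2$ cells on which a given definable map is $C^2$. Definable maps do not increase dimension, and closure preserves it. A definable subset of $\mathbb R^N$ is null exactly when its dimension is below $N$. A definable subset of $\mathbb R^N\times\mathbb R$ of dimension at most $N$ has only finitely many $N$-dimensional fibers over $\mathbb R$.
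- **(O4)** If $\phi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\phi^{-1}(0)\subset\psi^{-1}(0)$, then $|\psi|\le C|\phi|^\gamma$ for some $C,\gamma>0$.

Two constants recur:

$$\Delta=\sum_{k=1}^p\Big(\max_{\Theta}\theta_k-\min_\Theta\theta_k\Big),\qquad M=\Delta+\frac1c\sum_i a_i .$$

**Definition 2.2 (Witnesses).** A *witness* is a tuple $\omega=(\theta,z,\alpha,v)\in\Theta\times\mathbb R^N\times\mathbb R^N\times\mathbb R^p$ with

$$\alpha_i\in a_i\Xi(z_i)\quad(1\le i\le N),\qquad v\in-J(\theta)^\top\alpha+\lambda\nabla P(\theta)+N_\Theta(\theta).$$

Its value and its response defect are

$$\Phi(\omega)=\sum_i a_i\ell(|z_i|)+\lambda P(\theta),\qquad d=g(\theta)+z-y.$$

Let $\mathcal W_y(s)$ be the set of witnesses with $\max\{\|d\|_\infty,\|v\|_\infty\}\le s$. Elements of $\mathcal W_y(0)$ are called *exact*.

An exact witness consists of a stationary point, its residuals, a score and $v=0$. Its value is $F(\theta)$. Each $\mathcal W_y(s)$ is nonempty because $F$ has a minimizer. It is compact because it is bounded and $\Xi$ and $N_\Theta$ have closed graphs. These sets form a definable family.

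A *discrete certificate* at $\theta\in\Theta$ has the same meaning as in [6]. It uses computed observations and Jacobian rows satisfying

$$|g_{i,h}-g_i(\theta)|\le e_{i,h},\qquad \|J_{i,h}-J_i(\theta)\|\le E_{i,h}, \tag{2.3}$$

and radii $\tau_i\ge0$. Set $z_{i,h}=0$ if $|y_i-g_{i,h}|\le\tau_i$, and $z_{i,h}=y_i-g_{i,h}$ otherwise. The certificate specifies $\alpha_{i,h}\in a_i\Xi(z_{i,h})$ and $n_h\in N_\Theta(\theta)$. Its imbalance is

$$\widehat R_h=\|-J_h^\top\alpha_h+\lambda\nabla P(\theta)+n_h\|_\infty,$$

and its budget $\varepsilon_h$ is defined in Eq. (1.2).

**Lemma 2.3 (Certificates are witnesses).** *Put $v=-J(\theta)^\top\alpha_h+\lambda\nabla P(\theta)+n_h$. Then $(\theta,z_h,\alpha_h,v)$ is a witness with*

$$|d_i|\le\tau_i+e_{i,h},\qquad \|v\|_\infty\le\widehat R_h+\frac1c\sum_i a_iE_{i,h}.$$

*In particular, it belongs to $\mathcal W_y(\varepsilon_h)$.*

*Proof.* The inclusions hold by construction. Write $d_i=(g_i(\theta)-g_{i,h})+(z_{i,h}-y_i+g_{i,h})$. The two terms are bounded by $e_{i,h}$ and $\tau_i$. Replacing $J_h$ by $J(\theta)$ changes the imbalance by at most $\sum_i|\alpha_{i,h}|E_{i,h}$, and $|\alpha_{i,h}|\le a_i/c$. $\square$

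## 3. AN ENVELOPE IDENTITY AND STATIONARY VALUES

Along a family of exact stationary points, the score is the derivative of the criterion value with respect to the responses. A family of witnesses satisfies the same relation with one additional term. The cusp contributes nothing, since a definable residual either remains zero on an interval or avoids zero near all but finitely many points.

**Lemma 3.1 (Envelope identity).** *Let $t\mapsto\omega(t)$ be a definable family of witnesses on an open interval. For all but finitely many $t$,*

$$\frac{d}{dt}\Phi(\omega)=\alpha\cdot\frac{d}{dt}\big(g(\theta)+z\big)+v\cdot\theta'. \tag{3.1}$$

*Proof.* By (O2), remove finitely many points so that on each remaining interval all coordinates are $C^1$ and each $z_i$ is identically zero or nowhere zero. In both cases $a_i\ell(|z_i|)$ has derivative $\alpha_iz_i'$.

Fix $t$ and put $n=v+J^\top\alpha-\lambda\nabla P\in N_\Theta(\theta(t))$. The function $u\mapsto n\cdot\theta(u)$ has a maximum at $u=t$, so $n\cdot\theta'(t)=0$. Hence $\lambda\nabla P\cdot\theta'=\alpha\cdot J\theta'+v\cdot\theta'$. Adding $\alpha\cdot z'$ proves the identity. $\square$

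**Lemma 3.2 (Linear control of values).** *For every $y$, the set $V(y)=\Phi(\mathcal W_y(0))$ is finite. There is $s_0(y)>0$ such that*

$$\operatorname{dist}(\Phi(\omega),V(y))\le Ms\qquad\big(\omega\in\mathcal W_y(s),\ 0\le s\le s_0(y)\big).$$

*Proof.* If $V(y)$ were infinite, it would contain an interval. For $t$ in that interval, select definably an exact witness with value $t$. Then $g(\theta)+z=y$ and $v=0$, so Eq. (3.1) gives $1=0$.

For $0<s<1$, select definably a maximizer $\omega(s)$ of the displayed distance over $\mathcal W_y(s)$. This curve stays in $\mathcal W_y(1)$. By (O2) it has a limit $\omega(0)$, which is exact. Choose $s_0$ so that Eq. (3.1) holds on $(0,s_0]$ and all coordinates of $\theta$ and $d$, as well as $\Phi$, are $C^1$ and monotone there. Since $d(0)=0$,

$$|\Phi(\omega(s))-\Phi(\omega(0))|\le\sum_i\frac{a_i}c\int_0^s|d_i'|+s\sum_k\int_0^s|\theta_k'|\le\frac sc\sum_i a_i+s\Delta=Ms .$$

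The case $s=0$ is immediate. $\square$

## 4. AN INTEGRATED ESTIMATE FOR SCORES

Close functions need not have close derivatives. If their difference has boundedly many monotone pieces, however, its derivative is small in $L^1$. The envelope identity turns this observation into a comparison of scores. The parameter may move very quickly with the responses, but its total motion on each monotone piece is at most $\Delta$.

For $\delta,\eta\ge0$ and $\sigma\in[0,\infty)^N$, consider all pairs of witnesses $(\omega,\bar\omega)$ satisfying

$$|\Phi(\omega)-\Phi(\bar\omega)|\le\delta,\qquad \|v\|_\infty,\|\bar v\|_\infty\le\eta,\qquad |d_j|,|\bar d_j|\le\sigma_j\quad(1\le j\le N). \tag{4.1}$$

These pairs form a compact set. It is nonempty because an exact witness can be paired with itself. Let $D_i(y;\delta,\eta,\sigma)$ be the maximum of $|\alpha_i-\bar\alpha_i|$ over this set. The function $D_i$ is definable and hence measurable.

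**Theorem 4.1 (Integrated score estimate).** *There is an integer $K$ such that, for every $i$, all fixed responses $y_j$ with $j\ne i$, and all $\delta,\eta,\sigma$,*

$$\int_{\mathbb R}D_i(y;\delta,\eta,\sigma)\,dy_i\le2K\Big(\delta+\Delta\eta+\frac2c\sum_ja_j\sigma_j\Big). \tag{4.2}$$

*The integer $K$ can be chosen independently of $a_1,\dots,a_N,c,q,\lambda$. One integer serves all tame models in a definable family of tuples $(\Theta,g,J,P,\nabla P)$.*

*Proof.* By (O1), select a maximizing pair as a definable function of $(y,\delta,\eta,\sigma)$, the criterion constants and any family parameter. Regard it as a function of $t=y_i$. Apply (O2) to the functions

$$\Phi(\omega)-\Phi(\bar\omega),\qquad d_j,\ \bar d_j,\qquad\theta_k,\ \bar\theta_k,$$

and take a common refinement. Apart from finitely many points, the line splits into at most $K$ open intervals on which all these functions are $C^1$ and monotone. The bound $K$ is independent of the other variables, and we take its maximum over $i$.

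Both witnesses satisfy $g(\theta)+z=y+d$, with their own defects. The derivative of $y$ with respect to $t$ is the $i$th unit vector. Subtracting the two instances of Eq. (3.1) gives, for all but finitely many $t$,

$$\alpha_i-\bar\alpha_i=\big(\Phi(\omega)-\Phi(\bar\omega)\big)'-\alpha\cdot d'+\bar\alpha\cdot\bar d'-v\cdot\theta'+\bar v\cdot\bar\theta' .$$

On one interval of the refinement, monotonicity and Eq. (4.1) imply

$$\int\big|\big(\Phi(\omega)-\Phi(\bar\omega)\big)'\big|\le2\delta,\qquad \int|\alpha\cdot d'|\le\frac2c\sum_ja_j\sigma_j,\qquad \int|v\cdot\theta'|\le\eta\Delta .$$

The barred terms satisfy the same bounds. Since $|\alpha_i-\bar\alpha_i|=D_i$, summation over at most $K$ intervals proves Eq. (4.2). $\square$

The integer $K$ counts monotone pieces and involves no inverse Jacobian or Hessian. For an analytic ODE, for example, one $K$ serves all choices of $N$ observation times in a compact horizon, however ill-conditioned the design.

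**Corollary 4.2 (An integrable condition number).** *The limit*

$$\kappa_i(y)=\lim_{s\downarrow0}\frac{D_i(y;Ms,s,s\mathbf 1)}{s}\in[0,\infty]$$

*exists and satisfies $\int_{\mathbb R}\kappa_i(y)\,dy_i\le6KM$ for all fixed values of the other responses. The definable set $Z_1=\{y:\max_i\kappa_i(y)=\infty\}$ has dimension below $N$. For $y\notin Z_1$ and all sufficiently small $s\ge0$,*

$$D_i(y;Ms,s,s\mathbf 1)\le(\kappa_i(y)+M)s. \tag{4.3}$$

*Proof.* The limit exists by (O2). With these tolerances, the right side of Eq. (4.2) is at most $6KMs$. Fatou's lemma gives the integral bound. Fubini's theorem makes $Z_1$ null, and (O3) bounds its dimension. Since $M>0$, Eq. (4.3) holds for small $s>0$. Its left side is nondecreasing in $s$, so it also holds at $s=0$. $\square$

## 5. SCORES AT THE ENDS OF THE CUSP INTERVAL

Recovering residuals from scores requires inversion of $w$. For $q=1$ this inversion is not Lipschitz at the extreme scores $\pm a_i/c$, because $w'(0)=0$. Homogeneity of the stationarity condition shows that generic responses avoid these scores, apart from finitely many penalty coefficients.

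**Proposition 5.1 (Generic strict interiority).** *Let $Y_\lambda$ be the set of responses admitting an exact witness with $|\alpha_i|=a_i/c$ for some $i$. There is a finite set $\Lambda\subset(0,\infty)$ such that $\dim Y_\lambda<N$ for every $\lambda\in[0,\infty)\setminus\Lambda$.*

*Proof.* Let $\Gamma$ be either $g$ or $(g,-P)$, with values in $\mathbb R^m$ for $m=N$ or $m=N+1$. Define

$$L=\{(\Gamma(\theta),\xi):\theta\in\Theta,\ \xi\in\mathbb R^m,\ D\Gamma(\theta)^\top\xi\in N_\Theta(\theta)\}\subset\mathbb R^{2m}.$$

Select $\theta$ definably on $L$, and decompose $L$ into $C^2$ cells on which the selection is $C^2$. Let $u\mapsto(x(u),\xi(u))$ be a local parametrization of a cell. The normal-cone argument of Lemma 3.1 gives

$$\xi\cdot\partial_jx=(D\Gamma^\top\xi)\cdot\partial_j\theta=0 .$$

Differentiate with respect to $u_k$, exchange $j$ and $k$, and subtract. This gives $\partial_k\xi\cdot\partial_jx=\partial_j\xi\cdot\partial_kx$. Each tangent space is therefore orthogonal to its image under the isometry $(x,\xi)\mapsto(\xi,-x)$. Hence $\dim L\le m$.

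Put $L_i^\pm=L\cap\{\xi_i=\pm a_i/c\}$ for $i\le N$. The map $(x,\xi,t)\mapsto(x,t\xi)$ injects $L_i^\pm\times(0,\infty)$ definably into $L$. Thus $\dim L_i^\pm\le m-1$.

For $\lambda=0$, take $\Gamma=g$. If $y\in Y_0$, then $(g(\theta),\alpha)$ lies in some $L_i^\pm$ and $y=g(\theta)+z$. By Eq. (2.2), $z$ is one of at most $2^N$ definable functions of $\alpha$. Hence $Y_0$ is covered by finitely many definable images of sets of dimension at most $N-1$.

For variable $\lambda$, take $\Gamma=(g,-P)$ and $\xi=(\alpha,\lambda)$. The same argument shows that $\{(y,\lambda):\lambda\ge0,\ y\in Y_\lambda\}$ has dimension at most $N$. By (O3), only finitely many fibers have dimension $N$. Their indices form $\Lambda$, and $0\notin\Lambda$ by the preceding paragraph. $\square$

## 6. TRANSFER TO EXACT STATIONARY FITS

The preceding results are now combined. Lemma 3.2 matches the value of a certificate to an exact stationary value. Corollary 4.2 then matches the scores, and strict monotonicity of $w$ converts scores into residuals. The observation map is never inverted in these steps.

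### 6.1. From a discrete certificate to an exact stationary point

Let $\Lambda$ be the finite set of Proposition 5.1, and put

$$\nu=\begin{cases}1/2,& q=1\text{ and }\lambda\in\Lambda,\\ 1,&\text{otherwise.}\end{cases}$$

In particular, $\nu=1$ for every unpenalized criterion and for every $q>1$.

**Theorem 6.1 (Generic exact transfer).** *Let the model be tame, and fix $a_i>0$, $c>0$, $q\ge1$ and $\lambda\ge0$. There is a closed definable set $Z\subset\mathbb R^N$ of dimension below $N$ with the following property. For each $y\notin Z$ there are $C<\infty$ and $\varepsilon_0>0$, independent of the solver, mesh and tube, such that every discrete certificate at $\theta\in\Theta$ with budget $\varepsilon_h$ admits a stationary point $\theta^*\in S(y)$, with score $\alpha^*$, for which (a)–(c) hold.*

*(a) Fits, scores and values satisfy*

$$\|g(\theta)-g(\theta^*)\|_\infty\le C\varepsilon_h^{\nu},\qquad \|\alpha_h-\alpha^*\|_\infty+|F(\theta)-F(\theta^*)|\le C\varepsilon_h . \tag{6.1}$$

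*(b) If $\varepsilon_h\le\varepsilon_0$, then*

$$|\alpha_{i,h}-\alpha_i^*|\le(\kappa_i(y)+M)\varepsilon_h,\qquad |F(\theta)-F(\theta^*)|\le2M\varepsilon_h .$$

*If also $\lambda\notin\Lambda$, then $\theta^*$ interpolates exactly the observations inside the discrete tube, and every other residual keeps its discrete sign.*

*(c) The distance $\|\theta-\theta^*\|$ tends to zero with $\varepsilon_h$, uniformly over certificates. For an analytic model it is at most $C\varepsilon_h^\gamma$ for some $\gamma=\gamma(y)>0$. If $J$ has rank $p$ at every point of $S(y)$, it is at most $C\varepsilon_h^\nu$.*

*Proof.* Let $Z$ be the closure of $Z_1\cup Y_\lambda$ if $\lambda\notin\Lambda$, and the closure of $Z_1$ otherwise. Corollary 4.2, Proposition 5.1 and (O3) give $\dim Z<N$. Fix $y\notin Z$ and write $\varepsilon=\varepsilon_h$.

Let $\omega=(\theta,z,\alpha,v)\in\mathcal W_y(\varepsilon)$ be the witness of Lemma 2.3. Choose a nearest exact witness $\omega^*=(\theta^*,z^*,\alpha^*,0)$. The compact sets $\mathcal W_y(s)$ decrease to $\mathcal W_y(0)$, so

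$$\|\omega-\omega^*\|\le\mu(\varepsilon),\qquad \mu(s):=\max_{\tilde\omega\in\mathcal W_y(s)}\operatorname{dist}(\tilde\omega,\mathcal W_y(0))\longrightarrow0\quad(s\downarrow0). \tag{6.2}$$

All quantities estimated in (a) and (c) are bounded independently of the certificate. It therefore suffices to treat $\varepsilon\le\varepsilon_0$ and then enlarge $C$. Each reduction of $\varepsilon_0\le1$ below depends only on $y$ and the criterion.

*Step 1: values.* The function $\Phi$ is uniformly continuous on $\mathcal W_y(1)$, and $V(y)$ is finite. By Eq. (6.2), $\Phi(\omega^*)$ is the element of $V(y)$ nearest to $\Phi(\omega)$ when $\varepsilon_0$ is small. Lemma 3.2 then gives

$$|\Phi(\omega)-\Phi(\omega^*)|\le M\varepsilon .$$

Since $\ell$ is $1/c$-Lipschitz, $|F(\theta)-\Phi(\omega)|\le\sum_ia_i|d_i|/c\le M\varepsilon$. Also $\Phi(\omega^*)=F(\theta^*)$. This proves the value bounds.

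*Step 2: scores.* The pair $(\omega,\omega^*)$ satisfies Eq. (4.1) with tolerances $(M\varepsilon,\varepsilon,\varepsilon\mathbf 1)$. Eq. (4.3) gives

$$|\alpha_i-\alpha_i^*|\le(\kappa_i(y)+M)\varepsilon . \tag{6.3}$$

*Step 3: residuals.* At $s=0$, Eq. (4.3) says that exact witnesses with equal values have equal scores. There are consequently finitely many exact scores. By Eq. (2.2), there are finitely many exact residual vectors, so $g(S(y))$ is finite.

Suppose $z_i^*\ne0$. By this finiteness and Eq. (6.2), for small $\varepsilon_0$ the numbers $z_i$ and $z_i^*$ have the same sign. Their magnitudes lie in a fixed compact subinterval of $(0,\infty)$, where $|w'|\ge m_0>0$. Thus

$$a_im_0|z_i-z_i^*|\le|\alpha_i-\alpha_i^*| .$$

If $z_i^*=z_i=0$, there is nothing to estimate. The remaining case is $z_i^*=0\ne z_i$. Then $|z_i|\le\mu(\varepsilon)$ and

$$|\alpha_i^*|\ge|\alpha_i|-\mu(\varepsilon)\ge a_iw(\mu(\varepsilon))-\mu(\varepsilon).$$

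The right side tends to $a_i/c$. Because there are finitely many exact scores, for small $\varepsilon_0$ this case forces $|\alpha_i^*|=a_i/c$. If $\lambda\notin\Lambda$, that is impossible since $y\notin Y_\lambda$. Hence $\operatorname{sgn}z_i=\operatorname{sgn}z_i^*$ for every $i$, which completes (b).

If $\lambda\in\Lambda$, the remaining case gives

$$a_i\{w(0)-w(|z_i|)\}=|\alpha_i^*|-|\alpha_i|\le|\alpha_i-\alpha_i^*| .$$

For $q>1$, Eq. (2.1) bounds $w(0)-w(u)$ below by a positive multiple of $u$ on bounded intervals. For $q=1$, this difference equals $u^2/\{c(c^2+u^2)\}$.

Eq. (6.3) therefore yields $\|z-z^*\|_\infty=O(\varepsilon^\nu)$ in every case. The identity

$$g(\theta)-g(\theta^*)=d-(z-z^*)$$

completes (a).

*Step 4: parameters.* Eq. (6.2) gives the first assertion of (c). For an analytic model, $\mathcal W_y(1)$ is compact and subanalytic. Indeed, $N_\Theta$ has a semialgebraic graph, $g,J,\nabla P$ are analytic near $\Theta$, and $w$ is analytic near each compact subinterval of $[0,\infty)$. Apply (O4) on this set with $\phi=\max\{\|d\|_\infty,\|v\|_\infty\}$ and $\psi=\operatorname{dist}(\cdot,\mathcal W_y(0))$. This gives the Hölder bound.

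Under the rank assumption, the smallest singular value of $J$ is at least some $\sigma_0>0$ on the compact set $S(y)$. Uniform continuity of $J$, convexity of $\Theta$ and Eq. (6.2) give

$$\|g(\theta)-g(\theta^*)\|\ge\tfrac12\sigma_0\|\theta-\theta^*\|$$

for small $\varepsilon_0$. Part (a) finishes the proof. $\square$

For $q>1$, Step 3 allows $m_0=\min_{[0,T]}|w'|$ with $T=1+\max_\Theta\|y-g\|_\infty$. Hence, for $\varepsilon_h\le\varepsilon_0$,

$$|g_i(\theta)-g_i(\theta^*)|\le\Big(1+\frac{\kappa_i(y)+M}{a_im_0}\Big)\varepsilon_h .$$

By Corollary 4.2, this leading constant is locally integrable in $y$.

### 6.2. Optimizers and optimization sequences

In the statements about minimizers, $g_h$ is $C^1$ near $\Theta$, $J_h$ is its Jacobian, and Eq. (2.3) holds on all of $\Theta$. Write $F_h$ for the criterion formed with $g_h$. No definability of the solver is needed.

**Corollary 6.2 (Minimizers and sequences).** *In Theorem 6.1, fix $y\notin Z$.*

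*(a) Suppose $\chi_h=\max_i(e_{i,h}+E_{i,h})\to0$ as $h\to0$. Let $U\subset\Theta$ be nonempty and compact. There is $C'$ such that, for all small $h$, every stationary point $\theta_h$ of $F_h$ on $\Theta$ that minimizes $F_h$ over $U$ satisfies*

$$\|g(\theta_h)-g(\theta^\circ)\|_\infty\le C'\chi_h^\nu$$

*for some $\theta^\circ\in S(y)$ that minimizes $F$ over $U$. Under the rank assumption of Theorem 6.1(c), the same bound holds for $\|\theta_h-\theta^\circ\|$. The choice $U=\Theta$ covers all global minimizers.*

*(b) Suppose certificates at $\theta^k$, on arbitrary meshes, have budgets $\varepsilon_k\to0$, and $\|\theta^{k+1}-\theta^k\|\to0$. Then a single $g^*\in g(S(y))$ satisfies $\|g(\theta^k)-g^*\|_\infty\le C\varepsilon_k^\nu$ for all large $k$.*

*Proof.* The set $g(S(y))$ is finite by Step 3. Choose $r>0$ so that, whenever $\theta\in\Theta$ is within $r$ of $\theta^\circ\in S(y)$, the element of $g(S(y))$ nearest to $g(\theta)$ in the infinity norm is $g(\theta^\circ)$. The first bound of Eq. (6.1) then holds with $\theta^\circ$ in place of $\theta^*$.

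In (a), $\theta_h$ has a certificate with $\tau=0$, $\widehat R_h=0$ and budget $O(\chi_h)$. By Theorem 6.1(c), every accumulation point of such parameters as $h\to0$ lies in $S(y)$. It minimizes $F$ over $U$ because $F_h\to F$ uniformly. By compactness, for small $h$ each $\theta_h$ is within $r$ of such a point. This proves the bound on fits. The parameter bound follows as in Step 4 after reducing $r$.

In (b), Theorem 6.1 gives $g_k^*\in g(S(y))$ within $C\varepsilon_k^\nu$ of $g(\theta^k)$. Then $g_{k+1}^*-g_k^*\to0$. A sequence with this property in a finite set is eventually constant. $\square$

For an analytic ODE and consistently differentiated RK4, $\chi_h=O(h^4)$. When $\nu=1$, optimal fits therefore converge at the full order of the integrator for generic responses.

The next result has no exceptional penalty and no smallness threshold.

**Theorem 6.3 (Mean transfer on a fixed mesh).** *Let the model be tame. Let $y$ be random, and suppose the conditional density of $y_i$ given the other responses is at most $b$. Let the uniform bounds $e_{j,h},E_{j,h}$ be deterministic. For any measurable choices of stationary scores $\alpha_h$ and $\alpha^*$ at global minimizers of $F_h$ and $F$,*

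$$\mathbb E\,|\alpha_{i,h}-\alpha_i^*|\le\frac{2bK}{c}\sum_ja_j\,(3e_{j,h}+\Delta E_{j,h}),$$

*where $K$ is the integer of Theorem 4.1.*

*Proof.* Apply Lemma 2.3 at the discrete minimizer with $\tau=0$ and $\widehat R_h=0$. The resulting witness has value $\min F_h$. The exact witness at the continuous minimizer has value $\min F$. Since $\sup_\Theta|F_h-F|\le\sum_ja_je_{j,h}/c$, this pair satisfies Eq. (4.1) with

$$\delta=\frac1c\sum_ja_je_{j,h},\qquad \eta=\frac1c\sum_ja_jE_{j,h},\qquad\sigma_j=e_{j,h}.$$

Condition on the other responses and apply Eq. (4.2). $\square$

**Remark 6.4 (Least squares).** Sections 3–4 and Steps 1–2 apply unchanged to a Huber loss, with $\Xi$ its derivative and $1/c$ its Lipschitz constant. For responses in a bounded set, choose the threshold above every residual magnitude in $\mathcal W_y(1)$. Then $\alpha_i=a_iz_i$, so Step 3 is immediate. Exhausting $\mathbb R^N$ by bounded sets shows that a tame least-squares criterion satisfies, for almost every $y$,

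$$\operatorname{dist}\big(g(\theta),g(S(y))\big)\le C(y)\operatorname{dist}\big(0,\nabla F(\theta)+N_\Theta(\theta)\big)\qquad(\theta\in\Theta).$$

## 7. SHARPNESS AND SCOPE OF THE RESULTS

The examples use $q=c=a_i=1$ and $\tau=0$. Unless stated otherwise, $\lambda=0$ and the observation map is evaluated exactly.

**Example 7.1 (Orders for fits and parameters).** On $\Theta=[-1,1]$, consider

$$\dot x=A(\theta)+24(5t^4-1)B(\theta),\qquad x(0)=0,\qquad g(\theta)=x(1)=A(\theta).$$

RK4 with $1/h\in\mathbb N$ reduces to Simpson's rule, which overestimates $\int_0^1t^4dt$ by $h^4/120$. Hence $g_h=A+h^4B$.

Take $A=\theta$, $B=1$ and $|y|<1$. Then $S(y)=\{y\}$. For small $h$ the discrete minimizer is $y-h^4$, and both its budget and its fit error equal $h^4$. The linear order in Eq. (6.1) cannot be improved.

Take instead $A=\theta^{2k}$, $B=-2k\theta$ and any $y<0$. Then $S(y)=\{0\}$. For small $h$ the discrete minimizer is $h^{4/(2k-1)}$, with budget $2kh^4$. Thus no universal parameter exponent exists, even for generic responses.

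**Example 7.2 (Exceptional responses are necessary).** On $\Theta=[-1/4,1/4]$, let

$$g(\theta)=\big(\tan(\pi/4+\theta),\ \tan(\pi/4-\theta+\theta^{2k})\big),\qquad y=0 .$$

This model is analytic and has a full-rank Jacobian. Its criterion is $F=\pi/2+\theta^{2k}$, so $S(0)=\{0\}$. The certificate at $\theta$ has budget $2k|\theta|^{2k-1}$, while $|g_1(\theta)-g_1(0)|\ge|\theta|$. At this response vector the exponent for fits is at most $1/(2k-1)$.

**Example 7.3 (Smoothness cannot replace tameness).** On $\Theta=[0,1]$, let

$$g(\theta)=\int_0^\theta\big\{e^{-1/u}\sin^2(\pi/u)+e^{-1/u^2}\big\}\,du .$$

Extension by zero to $\theta\le0$ gives a $C^\infty$ function. Since $g'>0$ on $(0,1]$, one has $S(y)=\{0\}$ for every $y<0$. The certificate at $1/n$ has budget at most $e^{-n^2}$, whereas

$$g(1/n)\ge\int_n^{n+1}e^{-t}\sin^2(\pi t)\,t^{-2}\,dt\ge\frac{e^{-n-1}}{2(n+1)^2}.$$

Every Hölder bound for fits therefore fails on an open set of responses.

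**Example 7.4 (The exceptional penalty occurs).** Let $\Theta=[-1,1]$, $g(\theta)=\theta$, $P(\theta)=1+\theta$, $\lambda=1$ and $|y|<1$. Interior stationarity requires $\alpha=1$, and checking the endpoints gives $S(y)=\{-1,y\}$. For small $u>0$, the certificate at $y-u$ has budget $u^2/(1+u^2)$ and fit error $u$. The exponent $1/2$ is thus attained on an open set of responses.

**Example 7.5 (The global constant can be large).** On $\Theta=[-1,1]^2$, let

$$g(\theta)=(\theta_1^3+\theta_1\theta_2^{2k},\ \theta_2),\qquad y_1<-2,\quad0<|y_2|<1.$$

The first score is always negative. Stationarity in $\theta_1$ therefore requires $\theta_1=-1$ or $\theta=0$. The origin fails the second stationarity equation because $y_2\ne0$. Every stationary fit consequently has $g_1\le-1$.

At $(0,y_2)$, the choice $\alpha_2=0$ gives a certificate with budget at most $y_2^{2k}$ and $g_1=0$. Hence $C(y)\ge y_2^{-2k}$. The global constant need not be locally integrable, and it cannot be bounded using derivative bounds for $g$ alone.

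## 8. DISCUSSION

Theorem 6.1 needs no computation beyond that required for Eq. (1.1). Its budget is at most the larger of the two quantities tested by Algorithm 4 of [6], and it omits the term $Q_iL_qe_{i,h}$. For a tame model and generic responses, those quantities therefore control the distance to an exact stationary fit.

The stronger conclusion has additional hypotheses. Eq. (1.1) is explicit and applies to every differentiable map and every response vector. Theorem 6.1 requires tameness, compactness and generic responses, and it gives no procedure for computing $C$, $\varepsilon_0$ or $Z$. Theorem 6.3 removes the threshold and the dependence on the realized responses, but it concerns the scores of global minimizers only. Scales and weights estimated from the same responses are not covered by the genericity statements.

The point $\theta^*$ in Theorem 6.1 is stationary and need not be a minimizer. Minimality transfers under the value comparison in Corollary 6.2. All error bounds compare a computed calibration with an exact calibration of the same data, so they make no statement about a true physical parameter.

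## 9. CONCLUSION

For tame ODE models on compact convex sets and generic responses, every discrete tube certificate is matched by an exact stationary point of the continuous problem with unchanged data. Scores and values agree to first order in the certificate budget. Fitted observations do so as well, except for a sharp square-root rate at finitely many positive penalties of the ordinary arctangent loss. These orders require no identifiability, although the parameters themselves may converge at an arbitrarily small Hölder order.
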